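# A Short Proof of Linear Convergence of the Gradient Projection Method for a Supporting Function

Claude

*Autonomous unpublished manuscript*

**Abstract**—Balashov, Biglov and Tremba proved that the gradient projection method minimizes the supporting function of a convex compact set on the unit sphere at a linear rate. They assume that the set does not contain the origin, the gradient is Lipschitz on the sphere, the step is small enough, and the initial value is nonpositive. We prove their theorem in a few lines, using no auxiliary lemmas. The length of the unprojected iterate lies between two numbers determined by consecutive function values, and all the estimates follow from this. The resulting ratio is smaller, and one of the two restrictions on the step disappears. Under the same assumptions on the set and the step, we replace the random search for an initial point by an explicit formula. We also reprove their two theorems on inclusion problems for strongly convex sets, one of which is uniformly smooth.

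*Keywords*: gradient projection method, supporting function, strong convexity, reachable set, linear convergence

## 1. INTRODUCTION

We work in $\mathbb R^n$ with the standard inner product $(\cdot,\cdot)$. The closed ball with center $a$ and radius $r$ is $\mathcal B_r(a)$, and $\mathcal S_1$ is the unit sphere. A nonempty convex compact set $\mathcal N$ has the supporting function $s(p,\mathcal N)=\max_{x\in\mathcal N}(p,x)$. If this maximum is attained at a single point, that point is the supporting element $\mathcal N(p)$. It is also the gradient of $s(\cdot,\mathcal N)$ at $p$.

For $f(p)=s(p,\mathcal N)$ we study the problem

$$\min_{\|p\|=1}f(p)=J \tag{1}$$

in the case $J<0$, that is, $0\notin\mathcal N$. Let $z_0$ be the point of $\mathcal N$ nearest to the origin, $d=\|z_0\|$ and $p_0=-z_0/d$. Since $z_0\in\mathcal N$ and $(z_0,x-z_0)\geqslant0$ for $x\in\mathcal N$, we have

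$$\|x\|\geqslant d,\qquad (p_0,x)\leqslant-d,\qquad f(p)\geqslant-d\,(p_0,p)\qquad(x\in\mathcal N,\ p\in\mathcal S_1). \tag{2}$$

Hence $J=-d$, and $p_0$ is the only solution of (1). The gradient projection method with step $\lambda>0$ is

$$p_{k+1}=\frac{p_k-\lambda f'(p_k)}{\rho_k},\qquad \rho_k=\|p_k-\lambda f'(p_k)\|,\qquad p_1\in\mathcal S_1. \tag{3}$$

The central result of Balashov, Biglov and Tremba [1, Theorem 2] is that (3) converges linearly if $f'$ is Lipschitz on $\mathcal S_1$, $f(p_1)\leqslant0$ and $\lambda$ is small. Their proof follows the scheme of Balashov, Polyak and Tremba [2, Section 3.3], which has four stages:

- verify the Lezanski–Polyak–Lojasiewicz (LPL) condition on the sphere;
- extend the Lipschitz estimate for $f'$ to a spherical layer;
- confine the segments $[p_k,p_{k+1}]$ to this layer, so that the descent lemma applies;
- compare the decrease of $f$ with the tangential gradient through an auxiliary residual.

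Further sufficient conditions for linear convergence in problem (1) are studied in [3, 4]. We have seen only the abstracts of these two papers. We therefore compare proofs with [1, 2] only, and claim no priority for the relaxed hypotheses.

Our proof uses only points of the sphere and replaces the four stages by the chain

$$1\leqslant 1-\lambda f(p_k)\leqslant\rho_k\leqslant1-\lambda f(p_{k+1})\leqslant1+\lambda d. \tag{4}$$

Only the third inequality requires an argument, and it takes one line. Squaring it gives the rate for the function values. Inner products of (3) with $p_k$ and $p_0$ give the rates for the points.

Several ingredients have precedents. The third inequality in (4) is, in other notation, the descent estimate of [2]; here it comes directly from the definition of a supporting element. Iteration (3) is the generalized power method of [5] applied to $\|p\|-\lambda f(p)$. Bounding the length of an iterate from above and its inner product with the solution from below is the idea of Novikoff's perceptron proof [6].

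In [1], problem (1) is used to answer three questions about a convex compact set $\mathcal M$ and a value $\mathcal R(t)$ of a set-valued mapping. We keep $t$ fixed.

**Problem (P1).** Compute the distance between $\mathcal R(t)$ and $\mathcal M$.

**Problem (P2).** Decide whether $\mathcal R(t)\subset\mathcal M$.

**Problem (P3).** Decide whether $\mathcal R(t)\supset\mathcal M$.

The model case is the reachable set of the system $x'\in Ax+\mathcal U$, $x(0)=0$, with compact $\mathcal U$. This set and its supporting function are

$$\mathcal R(t)=\int_0^te^{As}\mathcal U\,ds,\qquad s(p,\mathcal R(t))=\int_0^ts(e^{A^Ts}p,\mathcal U)\,ds. \tag{5}$$

### 1.1. Notation and Auxiliary Results

A nonempty set is *strongly convex with radius* $R>0$ if it is an intersection of closed balls of radius $R$. It is *uniformly smooth with constant* $r\geqslant0$ if it equals $\mathcal M_0+\mathcal B_r(0)$ for some convex compact $\mathcal M_0$. Every convex compact set has the latter property with $r=0$. We write $L=\max_{x\in\mathcal N}\|x\|$. For unit vectors $u,p$ we have $\|u-p\|^2=2(1-(u,p))$ and, more generally,

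$$\|\alpha u-\beta p\|^2=(\alpha-\beta)^2+\alpha\beta\|u-p\|^2. \tag{6}$$

The next two lemmas are known, and the proof of the main theorem uses neither. They serve to check hypotheses in Problems (P1)–(P3), and we prove them for completeness. The first is the classical supporting principle [7, 8]. The second is [1, Lemma 3].

**Lemma 1.** *Let $\mathcal M$ be strongly convex with radius $R$ and uniformly smooth with constant $r\geqslant0$. Then the supporting element $\mathcal M(p)$ exists for every $p\in\mathcal S_1$ and is Lipschitz on $\mathcal S_1$ with constant $R$. Moreover,*

$$r\,(1-(u,p))\leqslant s(u,\mathcal M)-(u,\mathcal M(p))\leqslant R\,(1-(u,p))\qquad(u,p\in\mathcal S_1). \tag{7}$$

In geometric terms, (7) says that $\mathcal B_r(\mathcal M(p)-rp)\subset\mathcal M\subset\mathcal B_R(\mathcal M(p)-Rp)$.

**Lemma 2.** *If $\mathcal U$ is uniformly smooth with constant $r_{\mathcal U}$, then the set (5) is uniformly smooth with constant*

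$$r(t)=r_{\mathcal U}\int_0^t\frac{\sigma_n^2(s)}{\sigma_1(s)}\,ds,$$

*where $\sigma_1(s)$ and $\sigma_n(s)$ are the largest and smallest singular values of $e^{As}$.*

### 1.2. Assumptions on the Sets

The hypotheses are those of [1]. Each section lists the ones it needs.

1. $\mathcal R(t)$ is strongly convex with radius $R_T$.
2. $\mathcal M=\mathcal M_0+\mathcal B_r(0)$, where $\mathcal M_0$ is convex and compact and $r>0$. In addition:
   - (a) $\mathcal M_0$ is strongly convex with radius $R_0$;
   - (b) $r>R_T$.
3. $\mathcal M$ is strongly convex with radius $R_0$.
4. $\mathcal R(t)$ has the form (5), and $\mathcal U$ is uniformly smooth with constant $r_{\mathcal U}>0$.
5. $r(t)>R_0$.

### 1.3. Structure of the Paper

Section 2 contains the main theorem. Sections 3 and 4 treat the inclusion problems, and Section 5 gives an explicit initial point. All proofs are in the Appendix. The proof of the main theorem is in A.3 and can be read immediately after (2) and (3).

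## 2. PROBLEM (P1)

*Assumptions: 1, 2(a).*

Take $\mathcal N=\mathcal R(t)+(-\mathcal M_0)$ in (1). The distance between $\mathcal R(t)$ and $\mathcal M$ equals $\max\{0,-J-r\}$. By Lemma 1, $f'$ is Lipschitz on $\mathcal S_1$ with constant $R=R_T+R_0$. The theorem uses no other information about the structure of $\mathcal N$.

**Theorem 1.** *Let $f$ be the supporting function of a convex compact set, let $f'$ exist and be Lipschitz on $\mathcal S_1$ with constant $R>0$, and let $J<0$. Suppose that $0<\lambda\leqslant1/(2R)$ and $f(p_1)\leqslant0$. Put*

$$q=\frac{2}{2+\lambda|J|}\in(0,1).$$

*Then iterations (3) are well defined, and for all $k\geqslant1$*

$$f(p_{k+1})-f(p_0)\leqslant q\,(f(p_k)-f(p_0)), \tag{8}$$

$$\|p_{k+1}-p_k\|\leqslant q^{k/2}\sqrt{2\lambda(f(p_1)-f(p_0))}, \tag{9}$$

$$\|p_{k+1}-p_0\|^2\leqslant\frac{\|p_k-p_0\|^2}{1+\lambda|J|}. \tag{10}$$

Theorem 2 of [1] asserts convergence to $p_0$ and estimates (8), (9) for $\lambda<\min\{1/(2R),1/(2L)\}$, with the ratio $1-\lambda|J|/(2+2\lambda L)$. Since $|J|\leqslant L$,

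$$q=1-\frac{\lambda|J|}{2+\lambda|J|}<1-\frac{\lambda|J|}{2+2\lambda L}.$$

Thus Theorem 1 contains that result in full.

**Remark 1.** Theorem 1 also holds if the Lipschitz condition and the bound on the step are replaced by $0<\lambda\leqslant1/R$ and

$$\mathcal N\subset\mathcal B_R(f'(p)-Rp)\quad\text{for all }p\in\mathcal S_1\text{ with }f(p)\leqslant0. \tag{11}$$

Indeed, the Lipschitz condition is used only to compare the two ends of (A.2) below. Inclusion (11) at $p=p_k$ gives this comparison directly, because it implies $f(p_{k+1})\leqslant(p_{k+1},f'(p_k))+R(1-(p_{k+1},p_k))$.

This covers the local version in [1, Remark 1]. Upper bounds in (7) add up when sets are added, so in Problem (P1) every step $\lambda\leqslant1/(R_T+R_0)$ is admissible.

**Remark 2.** The two assertions of [1, Theorem 1] are not needed here, but both are immediate. If $p\in\mathcal S_1$ and $f(p)\leqslant0$, the squared norm of the tangential gradient is

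$$\|f'(p)\|^2-f^2(p)\geqslant d^2-f^2(p)\geqslant|J|\,(f(p)-J).$$

This is the LPL condition, and its last, scalar, inequality also appears in our proof. Next, (6) and the equality $f'(p)=f'(p/\|p\|)$ show that $f'$ is Lipschitz with constant $R/(1-\varepsilon)$ on $\{p:\|p\|\geqslant1-\varepsilon\}$ for $\varepsilon\in(0,1)$.

## 3. PROBLEM (P2)

*Assumptions: 1, 2(b), 3.*

Choose $\varepsilon\in(0,r-R_T)$ and consider (1) with

$$f(p)=s(p,\mathcal M)-s(p,\mathcal R(t))-\varepsilon\|p\|.$$

The inclusion $\mathcal R(t)\subset\mathcal M$ is equivalent to $J\geqslant-\varepsilon$.

**Theorem 2.** *Under the assumptions of this section, let $J<0$ and $r_0=r-R_T-\varepsilon$. Then $f$ is the supporting function of a convex compact set, and $r_0\leqslant R_0$. If $0<\lambda\leqslant1/R_0$ and $f(p_1)\leqslant0$, then iterations (3) satisfy*

$$\|p_{k+1}-p_0\|\leqslant\frac{1-\lambda r_0}{\sqrt{1+\lambda|J|}}\,\|p_k-p_0\|.$$

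Since $r_0\leqslant R_0$, we have

$$(1-\lambda r_0)^2\leqslant1-\frac{2r_0^2}{R_0}\lambda+R_0^2\lambda^2.$$

The right-hand side is the squared ratio in [1, Theorem 3], where the step is at most $\min\{r_0^2/R_0^3,\,1/(2L),\,1/(2R_0)\}$. So that theorem follows.

## 4. PROBLEM (P3)

*Assumptions: 1, 3, 4, 5.*

Choose $\varepsilon\in(0,r(t)-R_0)$ and consider (1) with

$$f(p)=s(p,\mathcal R(t))-s(p,\mathcal M)-\varepsilon\|p\|.$$

Now $J\geqslant-\varepsilon$ is equivalent to $\mathcal R(t)\supset\mathcal M$.

**Theorem 3.** *Under the assumptions of this section, let $J<0$ and $r_0=r(t)-R_0-\varepsilon$. Then all conclusions of Theorem 2 hold with $R_T$ in place of $R_0$.*

The comparison made in Section 3 shows that this implies [1, Theorem 4].

## 5. CHOOSING THE INITIAL POINT

In [1], a vector with $f(p_1)\leqslant0$ is found by random sampling, and the probability of success can be exponentially small in $n$. The proof of (10) shows that sampling is unnecessary.

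**Theorem 4.** *In any of Theorems 1–3, replace the assumption $f(p_1)\leqslant0$ by $(p_0,p_1)\geqslant0$ and keep the others. Then iterations (3) are well defined and satisfy (10). Moreover, $f(p_k)\leqslant0$ whenever $(1+\lambda|J|)^{k-1}\geqslant2L^2/J^2$. For every $u\in\mathcal S_1$, the vector*

$$p_1=-f'(u)/\|f'(u)\|$$

*satisfies $(p_0,p_1)>0$.*

Once $f(p_k)\leqslant0$, Theorems 1–3 apply with $p_k$ as the initial point. Some restriction on $p_1$ is necessary: if $\mathcal N=\{z_0\}$ and $\lambda d<1$, then $-p_0$ is a fixed point of (3). Convergence from a hemisphere is also obtained in [9], for Riemannian gradient descent with diminishing steps under an alignment condition.

## 6. CONCLUSION

For $J<0$, the linear convergence theorem of [1] follows from chain (4) by one squaring and two inner products. The same argument gives a deterministic initial point. The sharper rates for the inclusion problems need, in addition, a comparison of inner and outer supporting balls. As in [1], none of these rates applies when $J\geqslant0$.

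## APPENDIX

### A.1. PROOF OF LEMMA 1

Let $x$ maximize $(p,\cdot)$ on $\mathcal M$. For $z\in\mathcal M$ and $\tau\in(0,1)$ put

$$y=(1-\tau)x+\tau z,\qquad \eta=\tau(1-\tau)\|x-z\|^2/(2R).$$

If $\mathcal M\subset\mathcal B_R(a)$, then

$$\|y-a\|^2=(1-\tau)\|x-a\|^2+\tau\|z-a\|^2-2R\eta\leqslant R^2-2R\eta.$$

Hence $\eta\leqslant R/2$ and $\|y-a\|\leqslant R-\eta$. As $\mathcal M$ is the intersection of such balls, $y+\eta p\in\mathcal M$. Therefore $\eta\leqslant(p,x-y)=\tau(p,x-z)$. Dividing by $\tau$ and letting $\tau\to0$, we get

$$\|x-z\|^2\leqslant2R\,(p,x-z). \tag{A.1}$$

Thus $x=\mathcal M(p)$ is unique and $\mathcal M\subset\mathcal B_R(x-Rp)$, which is the upper bound in (7).

Write (A.1) for $z=\mathcal M(u)$, interchange $p$ and $u$, and add the two inequalities. This gives $\|\mathcal M(p)-\mathcal M(u)\|^2\leqslant R\,(p-u,\mathcal M(p)-\mathcal M(u))$, and the Lipschitz condition follows.

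Finally, if $\mathcal M=\mathcal M_0+\mathcal B_r(0)$, then $x-rp\in\mathcal M_0$. So $\mathcal B_r(x-rp)\subset\mathcal M$, which is the lower bound in (7). □

### A.2. PROOF OF LEMMA 2

Let $E=e^{A^Ts}$. For $p\neq0$, the second derivative of $\|Ep\|$ in a direction $h$ is

$$\frac{\min_\tau\|E(h-\tau p)\|^2}{\|Ep\|}\geqslant\frac{\sigma_n^2(s)}{\sigma_1(s)}\cdot\frac{\min_\tau\|h-\tau p\|^2}{\|p\|}.$$

The last fraction is the second derivative of $\|p\|$ in the same direction. Hence the function

$$\psi_s(p)=\|Ep\|-\frac{\sigma_n^2(s)}{\sigma_1(s)}\|p\|$$

is convex on lines that miss the origin, and by continuity it is convex on $\mathbb R^n$. (For $n=1$ it vanishes.) Writing $\mathcal U=\mathcal U_0+\mathcal B_{r_{\mathcal U}}(0)$, we obtain from (5)

$$s(p,\mathcal R(t))-r(t)\|p\|=\int_0^t\Big(s(e^{A^Ts}p,\mathcal U_0)+r_{\mathcal U}\psi_s(p)\Big)\,ds.$$

The right-hand side is finite, convex and positively homogeneous in $p$. It is therefore the supporting function of a convex compact set. □

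### A.3. PROOF OF THEOREM 1

Write $x_k=f'(p_k)\in\mathcal N$ and $f_k=f(p_k)=(p_k,x_k)$. Suppose that $f_k\leqslant0$. Then $\rho_k\geqslant(p_k,p_k-\lambda x_k)=1-\lambda f_k\geqslant1$, so $p_{k+1}$ is defined. Since $(p_k,x_{k+1}-x_k)\leqslant0$ and $\lambda R\leqslant\frac12$,

$$\lambda(p_{k+1},x_{k+1}-x_k)\leqslant\lambda(p_{k+1}-p_k,x_{k+1}-x_k)\leqslant\tfrac12\|p_{k+1}-p_k\|^2=1-(p_{k+1},p_k). \tag{A.2}$$

As $\rho_k=(p_{k+1},p_k-\lambda x_k)$, this says that $\rho_k\leqslant1-\lambda f_{k+1}$. Together with $f_{k+1}\geqslant-d$, it proves (4). In particular $f_{k+1}\leqslant0$, so (4) holds for all $k$ by induction.

By (4) and $\|x_k\|\geqslant d$,

$$1-2\lambda f_k+\lambda^2d^2\leqslant\rho_k^2\leqslant(1-\lambda f_{k+1})^2.$$

Hence $2(f_k-f_{k+1})\geqslant\lambda(d^2-f_{k+1}^2)\geqslant\lambda d\,(f_{k+1}+d)$, which is (8).

Now take inner products of (3) with $p_k$ and $p_0$. Using (2) and $\rho_k\leqslant1+\lambda d$, we get

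$$(p_k,p_{k+1})\geqslant\frac{1-\lambda f_k}{1+\lambda d},\qquad (p_0,p_{k+1})\geqslant\frac{(p_0,p_k)+\lambda d}{1+\lambda d}. \tag{A.3}$$

Here both numerators are positive, because $f_k\leqslant0$ and $(p_0,p_k)\geqslant-f_k/d\geqslant0$. Subtract each inequality from 1 and multiply by 2. The second becomes (10). The first becomes

$$\|p_{k+1}-p_k\|^2\leqslant\frac{2\lambda(f_k+d)}{1+\lambda d}\leqslant2\lambda q\,(f_k+d)\leqslant2\lambda q^k(f_1+d),$$

which is (9). □

### A.4. PROOF OF THEOREM 2

For $p\in\mathcal S_1$ we have $f'(p)=\mathcal M(p)-\mathcal R(t)(p)-\varepsilon p$. Subtracting estimates (7) for the two sets gives

$$r_0(1-(u,p))\leqslant f(u)-(u,f'(p))\leqslant R_0(1-(u,p))\qquad(u,p\in\mathcal S_1).$$

In particular, $r_0\leqslant R_0$. The convex compact set $\mathcal N=\{x:(u,x)\leqslant f(u)\ \ \forall u\in\mathcal S_1\}$ contains $f'(p)$, and $(p,f'(p))=f(p)$. Thus $f=s(\cdot,\mathcal N)$, and for all $u,p\in\mathcal S_1$

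$$\mathcal B_{r_0}(f'(p)-r_0p)\subset\mathcal N\subset\mathcal B_{R_0}(f'(u)-R_0u)\subset\mathcal B_{1/\lambda}(f'(u)-u/\lambda). \tag{A.4}$$

By Remark 1, chain (4) holds, so $\rho_k\geqslant1$.

Put $m=1-\lambda r_0\geqslant0$ and $w=(p-\lambda f'(p))-(u-\lambda f'(u))$. The centers of the first and last balls in (A.4) are at most $1/\lambda-r_0$ apart, that is, $\|mp-w\|\leqslant m$. Interchanging $p$ and $u$ gives $\|mu+w\|\leqslant m$. Square and add these inequalities, as is done for outer balls in [1, Remark 1]. The result is $\|w\|^2\leqslant m\,(p-u,w)$, so $\|w\|\leqslant m\|p-u\|$.

Take $p=p_k$ and $u=p_0$. Since $f'(p_0)=z_0=-dp_0$, we have $w=\rho_kp_{k+1}-(1+\lambda d)p_0$. By (6) and $\rho_k\geqslant1$,

$$(1+\lambda d)\|p_{k+1}-p_0\|^2\leqslant\|w\|^2\leqslant m^2\|p_k-p_0\|^2.\qquad\square$$

### A.5. PROOF OF THEOREM 3

By Lemma 2, $\mathcal R(t)$ is uniformly smooth with constant $r(t)$. Apply Theorem 2 with the roles of $\mathcal M$ and $\mathcal R(t)$ exchanged. □

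### A.6. PROOF OF THEOREM 4

Suppose that $(p_0,p_k)\geqslant0$. By (2), $\rho_k\geqslant(p_0,p_k-\lambda x_k)\geqslant\lambda d>0$, so $p_{k+1}$ is defined.

The derivation of $\rho_k\leqslant1-\lambda f_{k+1}\leqslant1+\lambda d$ does not use the sign of $f_k$. It rests on (A.2) in the setting of Theorem 1, and on the outer balls in (A.4) in the settings of Theorems 2 and 3. Hence the second inequality in (A.3) holds. It gives (10) and $(p_0,p_{k+1})>0$, and we continue by induction.

Since $\|p_1-p_0\|^2\leqslant2$,

$$f(p_k)\leqslant-d+L\|p_k-p_0\|\leqslant-d+\sqrt2\,L\,(1+\lambda d)^{-(k-1)/2}.$$

This is nonpositive for the stated values of $k$. Finally, $f'(u)\in\mathcal N$, so (2) gives $(p_0,-f'(u))\geqslant d>0$. □
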